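# ERROR EXPONENTS IN NN-DISCRIMINATION WITH A DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_n$ be the posterior error probability of the nearest neighbor rule built from $n$ samples of a $\{1,\dots,s\}\times\mathbb R^d$-valued vector $(\theta,X)$, and let $R=\lim EL_n$. Bai (1985) proved that $P(|L_n-R|\ge\epsilon)\le ce^{-bn}$ when $X$ has no atoms, with a $b$ that is exponentially small in $d$. We show that if $X$ has a density, one may take $b=\epsilon^2$ for every dimension, norm and number of classes. No continuity is assumed.

If, in addition, the posterior class probabilities are almost surely positive, we find the exact exponential rate of both tails of $L_n$ inside its range. The rate depends only on the norm and on the law of the posterior probabilities. In every dimension the tails are heavier than Sanov's theorem suggests. For fixed $s$, however, the limiting $n$-th root of the tail probability approaches the Sanov value as $d\to\infty$, uniformly over norms and over these distributions. Without a density, the best $b$ can be exponentially small in $d$.

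## 1. INTRODUCTION

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be iid, with label $\theta\in\{1,\dots,s\}$ and $X\in\mathbb R^d$, and fix any norm $\|\cdot\|$ on $\mathbb R^d$. The nearest neighbor (NN) rule gives a point $x$ the label $\theta_n'(x)$ of the closest of $X_1,\dots,X_n$, a tie going to the smaller index. Write $F$ for the law of $X$, and let $p(x)$ and $\ell(x)$ be the vectors with coordinates
$$p_i(x)=P(\theta=i\mid X=x),\qquad \ell_i(x)=1-p_i(x).$$
The error probability of the rule, given the first $n$ samples, is
$$L_n=\int \ell_{\theta_n'(x)}(x)\,F(dx).\tag{1.1}$$
It lies between the Bayes error $R^*=E\min_i\ell_i(X)$ and $R^{**}=E\max_i\ell_i(X)$. Its mean tends to
$$R=E\,p(X)\cdot\ell(X);\tag{1.2}$$
see Cover and Hart (1967) and Devroye (1981).

For nonatomic $F$ and a.e. continuous $p$, Fritz (1975) bounded $P(|L_n-R|\ge\epsilon)$ by $ce^{-b\sqrt n}$. Bai (1985) removed the continuity assumption and obtained
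$$P(|L_n-R|\ge\epsilon)\le ce^{-bn}.\tag{1.3}$$
This leaves open how large $b$ is. Bai cuts each Voronoi cell into $m$ cones, where $m$ grows exponentially with $d$, and his proof gives $b<1/m$. The same cone constant enters later bounds for nearest neighbor rules, such as those of Devroye, Györfi and Lugosi (1996, Theorem 11.1) and Celisse and Mary-Huard (2018).

There is reason to expect more when $F$ has a density. For the Euclidean norm, $n$ times the mass of a single cell then has a limit law that does not depend on the density and that concentrates as $d$ grows. See Devroye, Györfi, Lugosi and Walk (2017) and Alishahi and Sharifitabar (2008). A deviation of $L_n$, however, involves all the cells jointly, on an event of exponentially small probability.

This paper answers the question for distributions with a density. Put
$$P_n(u)=P(L_n\ge u)\ \text{ for } u>R,\qquad P_n(u)=P(L_n\le u)\ \text{ for } u<R.$$
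Under the sole assumption of a density, Theorem 3.1 gives
$$\limsup_{n\to\infty}P_n(u)^{1/n}\le\Big(\sqrt{uR}+\sqrt{(1-u)(1-R)}\Big)^2.\tag{1.4}$$
It follows that (1.3) holds with $b=\epsilon^2$. The constant $c$ still depends on $\epsilon$, the norm and the distribution.

If also every $p_i(X)$ is a.s. positive, Theorem 3.2 shows that $P_n(u)^{1/n}$ converges for $R^*<u<R^{**}$, $u\ne R$, and identifies the limit. Theorem 3.3 evaluates this limit in high dimension. Theorem 3.4 shows that for general nonatomic $F$ an exponential dependence of $b$ on $d$ cannot be avoided. Throughout, $n$ tends to infinity with $d$ fixed.

The existence of the limit rests on the subadditive method of statistical mechanics. Large deviation principles for other geometric functionals were proved in this spirit by Seppäläinen and Yukich (2001) and Schreiber and Yukich (2005). The difficulty here is that one point in a large empty region can change $L_n$ by a fixed amount, and such regions do occur at the exponential scale.

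The main new step is Lemma 4, which replaces Bai's cone lemma. It sweeps space in each direction separately and averages the resulting log-likelihood ratios over the directions. The high-dimensional limit is analogous to the mean-field limit of Lebowitz and Penrose (1966), and uses a Fourier estimate of the kind introduced by Bourgain (1986).

The lemmas are collected in §2, and the theorems are stated and proved in §3.

## 2. SOME LEMMAS

Let $\Delta$ be the set of probability vectors in $\mathbb R^s$, and let $\mathbf 1=(1,\dots,1)$. For $\lambda\in\mathbb R^s$ put $\lambda^+=\max_i\lambda_i$ and $\lambda^-=\min_i\lambda_i$. For $a\in[0,\infty)^s$ put $|a|=\sum a_i$, and write $a>0$ if all $a_i>0$. The volume of a set $A$ is $|A|$, the open ball is $B(x,r)$, and $\kappa=|B(0,1)|$.

Let $Q$ be an open cube of volume $M$. Under $E_a$, the configuration $\omega$ is a union of independent Poisson processes in $Q$ with intensities $a_1,\dots,a_s$. A point $y$ of the $i$-th process has label $\theta(y)=i$.

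Relative entropy is denoted by $D$. We use the inequality
$$\log Ee^Y\ge E'Y-D(P'\|P),\tag{2.1}$$
which is an equality when $dP'/dP$ is proportional to $e^Y$. For the theorems of Cramér, Varadhan and Gärtner–Ellis, see Dembo and Zeitouni (1998). The first two lemmas are known and are only quoted.

**Lemma 1.** (i) (Mecke's formula; Last and Penrose (2018), Theorem 4.1.) For measurable $h\ge0$,
$$E_a\sum_{y\in\omega,\ \theta(y)=i}h(y,\omega\setminus y)=a_iE_a\int_Qh(y,\omega)\,dy.$$

(ii) (Likelihood of a marked point process; Brémaud (1981), Chapter VIII.) Let $a>0$ and let $\xi$ be a nonzero linear functional. Let $\alpha_i(y,\omega)\ge0$ be bounded and measurable, and depend on $\omega$ only through its points in $\{\xi>\xi(y)\}$. Then
$$E_a\Big[\prod_{y\in\omega}\frac{\alpha_{\theta(y)}(y,\omega)}{a_{\theta(y)}}\ \exp\Big\{|a|M-\sum_i\int_Q\alpha_i(y,\omega)\,dy\Big\}\Big]=1.$$

**Lemma 2** (Finner (1992)). Let $Y_1,\dots,Y_m\ge0$ be functions of finitely many independent variables, each variable entering at most $k$ of the functions, where $k\ge1$ is real. Then $E\prod_jY_j\le\prod_j(EY_j^k)^{1/k}$.

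We now define the function that will govern the exponents. Let $\varrho(x)$ be the distance from $x$ to $\omega\cup Q^c$, and put
$$C(y)=\{x\in Q:\|x-y\|=\varrho(x)\}\quad(y\in\omega),\qquad U=Q\setminus\bigcup_yC(y).$$
Thus $y$ is a nearest neighbor of each $x\in C(y)$, whatever points lie outside $Q$. A fixed $x$ is a.s. not equidistant from two points of $\omega$, so the cells $C(y)$ a.s. overlap only in null sets. Define
$$G^\pm(\lambda)=\sum_{y\in\omega}\lambda_{\theta(y)}|C(y)|+\lambda^\pm|U|,\qquad \Pi_M^\pm(a,\lambda)=|a|+\frac1M\log E_ae^{G^\pm(\lambda)}.$$
Both $\Pi_M^\pm$ lie between $|a|+\lambda^-$ and $|a|+\lambda^+$. Dilating the cube gives
$$\Pi^\pm_M(ca,c\lambda)=c\,\Pi^\pm_{cM}(a,\lambda),\qquad c>0.\tag{2.2}$$

**Lemma 3.** The limit $\Pi(a,\lambda)=\lim_{M\to\infty}\Pi_M^+(a,\lambda)$ exists and is nondecreasing in each coordinate of $a$ and $\lambda$. For $c>0$, $t\in\mathbb R$ and $p\in\Delta$,
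$$\Pi(ca,c\lambda)=c\,\Pi(a,\lambda),\qquad \Pi(a,\lambda+t\mathbf 1)=\Pi(a,\lambda)+t,\tag{2.3}$$
$$\Pi(a,\lambda)\ge\lambda^++\min_ia_i,\qquad \Pi(p,\lambda)\ge1+p\cdot\lambda,\qquad\Pi(p,0)=1.\tag{2.4}$$
If $a>0$, then also $\Pi_M^-(a,\lambda)\to\Pi(a,\lambda)$.

*Proof.* Pack a cube of volume $M'$ with cubes of volume $M$, leaving a remainder of volume $o(M')$. A cell formed in a small cube is contained in the cell of the same point formed in the large cube. Hence $G^+$ for the large cube is at most $o(M')$ plus the sum of the independent variables $G^+$ for the small cubes. So $\limsup_{M'}\Pi^+_{M'}\le\Pi^+_M$ for each $M$, and the limit exists.

The quantity $\exp(M\Pi_M^+)$ is a power series in $a$ with positive coefficients that are nondecreasing in $\lambda$. This gives monotonicity. Formula (2.3) follows from (2.2) and the definition. In particular, $\Pi$ is 1-Lipschitz in $\lambda$ for the maximum norm.

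Choose $j$ with $\lambda_j=\lambda^+$. With probability $e^{-M(|a|-a_j)}$ no other label occurs, and then $G^+=\lambda^+M$. This proves the first inequality in (2.4). The second is Jensen's inequality, and $\Pi(p,0)=1$ is immediate.

Finally let $a>0$ and $0<\delta<1$. Split $\omega$ into independent Poisson processes $\omega'$ and $\omega''$, where $\omega''$ has label $j$ and intensity $\delta a_j$. Let $U''$ be the set $U$ formed from $\omega''$ alone. Then
$$E|U''|=\int_Q\exp\{-\delta a_j\kappa\,\mathrm{dist}(x,Q^c)^d\}\,dx=o(M).$$
Each $x\in Q\setminus U''$ lies in the cell of some $y\in\omega$. Either $y\in\omega''$, and $x$ is counted with weight $\lambda^+$, or $y\in\omega'$, and $x$ also lies in the cell of $y$ formed from $\omega'$. Therefore
$$G^-(\lambda;\omega)\ge G^+(\lambda;\omega')-(\lambda^+-\lambda^-)|U''|.$$
Independence, Jensen's inequality and monotonicity in $a$ give
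$$\liminf_M\Pi_M^-(a,\lambda)\ge\Pi((1-\delta)a,\lambda)=(1-\delta)\,\Pi\big(a,\lambda/(1-\delta)\big).$$
Let $\delta\to0$ and use $\Pi_M^-\le\Pi_M^+$. ∎

The next lemma says that $\Pi$ is no larger than it would be if the cell volumes were independent exponential variables.

**Lemma 4.** For every dimension and norm, if $\gamma>\lambda^+$ and
$$\sum_i\frac{a_i}{\gamma-\lambda_i}\le1,\tag{2.5}$$
then $\Pi(a,\lambda)\le\gamma$.

*Proof.* By increasing $\gamma$ slightly and then increasing $a$, we may assume that $a>0$ and that (2.5) is an equality. Put $\beta_i=\gamma-\lambda_i$ and, for $\tau\ge0$,
$$Z(\tau)=\sum_i\frac{a_i}{\beta_i}e^{-\beta_i\tau},\qquad \alpha_i(\tau)=\frac{a_ie^{-\beta_i\tau}}{Z(\tau)},\qquad\alpha=\sum_i\alpha_i.$$
Then $Z(0)=1$, and $\alpha=-Z'/Z$ is a weighted mean of the $\beta_i$. Hence
$$\int_0^\tau\alpha=-\log Z(\tau),\qquad\alpha\le\gamma-\lambda^-.\tag{2.6}$$

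Fix $v$ with $\|v\|=1$. The balls $B(y+rv,r)$ increase with $r$ and have $y$ on their boundary. Let $T_v(y)$ be the volume of the largest of them that misses $\omega\cup Q^c$. For $r>0$,
$$T_v(y)\ge\kappa r^d\iff\varrho(y+rv)\ge r.\tag{2.7}$$
We need three properties of $T_v$.

First, choose a linear functional $\xi$ of norm one with $\xi(v)=1$. All the balls $B(y+rv,r)$ lie in $\{\xi>\xi(y)\}$, so $T_v(y)$ depends only on the points in that half-space. By Lemma 1(ii), $E_a\mathcal L_v=1$, where
$$\log\mathcal L_v=|a|M-\sum_{y\in\omega}\big[\beta_{\theta(y)}T_v(y)+\log Z(T_v(y))\big]-\int_Q\alpha(T_v(y))\,dy.\tag{2.8}$$

Second, by (2.7) the set $\{T_v\ge\kappa r^d\}$ is a translate of $\{\varrho\ge r\}$, and both sets lie in the closure of $Q$. So $T_v$ and $\kappa\varrho^d$ have the same distribution under Lebesgue measure on $Q$. Thus, for every $v$,
$$\int_Q\alpha(T_v(y))\,dy=\int_Q\alpha(\kappa\varrho(x)^d)\,dx.\tag{2.9}$$

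Third, for $y\in\omega$, (2.7) says that $y+rv\in C(y)$ exactly when $\kappa r^d\le T_v(y)$. In polar coordinates $x=y+rv$, $\tau=\kappa r^d$, Lebesgue measure is $d\tau\,\sigma(dv)$ for a probability measure $\sigma$ on the unit sphere of the norm. By (2.6),
$$|C(y)|=\int T_v(y)\,\sigma(dv),\qquad\int_{C(y)}\alpha(\kappa\varrho^d)\,dx=-\int\log Z(T_v(y))\,\sigma(dv).\tag{2.10}$$

Now average (2.8) over $v$. By (2.9) and (2.10), the terms containing $\log Z$ cancel, and
$$\int\log\mathcal L_v\,\sigma(dv)=|a|M-\sum_{y\in\omega}\beta_{\theta(y)}|C(y)|-\int_U\alpha(\kappa\varrho^d)\,dx\ \ge\ (|a|-\gamma)M+G^-(\lambda).$$
By Jensen's inequality,
$$E_a\exp\{(|a|-\gamma)M+G^-(\lambda)\}\le\int E_a\mathcal L_v\,\sigma(dv)=1.$$
So $\Pi_M^-(a,\lambda)\le\gamma$ for every $M$, and Lemma 3 finishes the proof. ∎

We next pass from the Poisson process to the sample.

**Lemma 5.** Let $F$ have a density $f$, and let $w:\mathbb R^d\to\mathbb R^s$ be bounded and measurable. Put
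$$W_n=\int w_{\theta'_n(x)}(x)\,F(dx),\qquad\psi(u)=\inf_{t\ge0}\big\{E\,\Pi(p(X),tw(X))-tu\big\}.$$

(i) For every $u$, $\limsup_nP(W_n\ge u)^{1/n}\le\max(\psi(u),0)$.

(ii) If $p(X)>0$ a.s. and $u<Ew^+(X)$, then $P(W_n\ge u)^{1/n}\to\psi(u)>0$.

*Proof.* Fix $M$ and tile $\mathbb R^d$ by cubes of volume $M/n$. For a labeled configuration $\omega$, form the cells separately in each cube, and let $U$ be the set they leave uncovered. Put
$$W^\pm(\omega)=\sum_{y\in\omega}\int_{C(y)}w_{\theta(y)}\,dF+\int_Uw^\pm\,dF.$$
If $\omega_k$ consists of the first $k$ samples, then a.s.
$$W^-(\omega_n)\le W_n\le W^+(\omega_n).\tag{2.11}$$
Let $N$ be an independent Poisson variable with mean $n$. We claim that for all real $\zeta,t$,
$$\frac1n\log Ee^{\zeta N+ntW^\pm(\omega_N)}\ \to\ \Lambda_M^\pm(\zeta,t):=\int\frac1M\log E_{f(x)p(x)}\,e^{\zeta\#\omega+tG^\pm(f(x)w(x))}\,dx.\tag{2.12}$$

The cubes contribute independently. So the left side equals $\int h_n(x)\,dx$, where $Mh_n(x)$ is the logarithmic moment generating function for the cube $Q_n(x)$ containing $x$. We have
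$$|h_n(x)|\le\big(|e^\zeta-1|+|t|\,\|w\|_\infty\big)\,\frac{F(Q_n(x))}{|Q_n(x)|},\tag{2.13}$$
and the last ratio tends to $f$ a.e. and in $L^1$.

Let $x$ be a Lebesgue point of all the functions $fp_i$, $fw_i$ and $fw^\pm$, and dilate $Q_n(x)$ to volume $M$. The dilated functions converge in $L^1$ to their values at $x$. The weight $e^{\zeta\#\omega}$ multiplies the intensities by $e^\zeta$, apart from a convergent normalizing factor. The resulting Poisson processes converge in total variation. The contribution of the cube to $nW^\pm$ converges, uniformly in the configuration, to the bounded variable $G^\pm(f(x)w(x))$. Hence $h_n(x)$ tends to the integrand in (2.12), and (2.13) proves the claim.

That integrand is smooth and convex in $(\zeta,t)$, and locally in $(\zeta,t)$ it is dominated by a multiple of $f$. So $\Lambda_M^\pm$ is convex and differentiable on $\mathbb R^2$, and locally bounded uniformly in $M$. For $t\ge0$, (2.2) gives
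$$\Lambda_M^\pm(\zeta,t)=E\,\Pi^\pm_{Mf(X)}\big(e^\zeta p(X),tw(X)\big)-1.$$
By Lemma 3, $\Lambda_M^+$ converges on the half-plane $t\ge0$, as $M\to\infty$, to
$$\Lambda(\zeta,t)=E\,\Pi\big(e^\zeta p(X),tw(X)\big)-1.$$
So does $\Lambda_M^-$ if $p(X)>0$ a.s. The functions are locally equi-Lipschitz, so the convergence is uniform on compact sets. Substituting $t=e^\zeta t'$, using (2.3) and minimizing over $\zeta$, we get
$$\inf_{\zeta\in\mathbb R,\ t\ge0}\{\Lambda(\zeta,t)-\zeta-tu\}=\log\max(\psi(u),0).\tag{2.14}$$

By (2.11), for $t\ge0$,
$$P(N=n)\,P(W_n\ge u)\le e^{-n(\zeta+tu)}Ee^{\zeta N+ntW^+(\omega_N)}.$$
Since $P(N=n)^{1/n}\to1$, part (i) follows from (2.12) and (2.14) on letting $n\to\infty$ and then $M\to\infty$.

For (ii), take $u<u_1<Ew^+(X)$. By (2.4), $\psi(u_1)\ge E\min_ip_i(X)>0$, and
$$\Lambda(\zeta,t)-\zeta-tu_1\ge t\,(Ew^+(X)-u_1)+e^\zeta E\min_ip_i(X)-\zeta-1.$$
The right side tends to infinity as $(\zeta,t)\to\infty$ in the half-plane. So for large $M$ the convex function $\Lambda_M^--\zeta-tu_1$ attains its minimum $\mu_M$ over the half-plane at some $(\zeta_M,t_M)$, and $\mu_M\to\log\psi(u_1)$.

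At that point $\nabla\Lambda_M^-=(1,u_2)$, where $u_2\ge u_1$ and $t_M(u_2-u_1)=0$. Hence the Legendre transform of $\Lambda_M^-$ at $(1,u_2)$ equals $-\mu_M$. The Gärtner–Ellis theorem applies because $\Lambda_M^-$ is finite and differentiable. It gives, for every $\delta>0$,
$$\liminf_n\frac1n\log P\Big(|N-n|<\delta n,\ W^-(\omega_N)>\frac{u+u_1}2\Big)\ge\mu_M.\tag{2.15}$$

On this event, $\omega_N$ and $\omega_n$ differ only in cubes of total volume at most $\delta M$. Since $F$ is absolutely continuous, we can choose $\delta$ so small that $|W^-(\omega_N)-W^-(\omega_n)|\le(u_1-u)/2$ there. Then the event in (2.15) implies $W_n\ge u$.

Let $M\to\infty$ and then $u_1\downarrow u$. The function $\psi$ is finite and concave, hence continuous, on $(-\infty,Ew^+(X))$. This proves (ii). ∎

**Lemma 6.** If $d=1$ and $a>0$, then $\Pi(a,\lambda)$ is the unique $\gamma>\lambda^+$ for which the matrix
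$$K_\gamma=\left(\frac{\sqrt{a_ia_j}}{\gamma-(\lambda_i+\lambda_j)/2}\right)_{i,j\le s}$$
has largest eigenvalue one.

*Proof.* A gap between consecutive points with labels $i,j$ contributes its length times $(\lambda_i+\lambda_j)/2$ to $G^-$. In the two end gaps, one of these weights is replaced by $\lambda^-$. Integrating over the gap lengths gives, for $\gamma>\lambda^+$,
$$\int_0^\infty e^{M(\Pi_M^--\gamma)}\,dM=\frac1{\gamma-\lambda^-}+\sum_{k\ge0}z^{\mathsf T}K_\gamma^kz,\qquad z_i=\frac{\sqrt{a_i}}{\gamma-(\lambda_i+\lambda^-)/2}.$$
The left side is finite for $\gamma>\Pi$ and infinite for $\gamma<\Pi$. The right side is finite exactly when the largest eigenvalue of $K_\gamma$ is less than one. That eigenvalue decreases strictly and continuously from $\infty$ to $0$ on $(\lambda^+,\infty)$. ∎

The remaining lemmas compare $\Pi$ with the function
$$\Pi_\infty(a,\lambda)=\max_{q\in\Delta}\big\{q\cdot\lambda+e^{-D(q\|a)}\big\},\qquad D(q\|a)=\sum_iq_i\log\frac{q_i}{a_i}.$$
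This function also satisfies (2.3), and $\Pi_\infty\ge\lambda^+$.

**Lemma 7.** If $p\in\Delta$ and $p>0$, then $\Pi(p,\lambda)\ge\Pi_\infty(p,\lambda)$. The inequality is strict unless all $\lambda_i$ are equal.

*Proof.* If all $\lambda_i$ are equal, both sides are $1+\lambda_1$. Otherwise normalize $\lambda^-=0$. The function $\phi(\tau)=\log\sum_ip_ie^{\lambda_i\tau}$ is then nonnegative, increasing and strictly convex on $[0,\infty)$. Averaging $e^{G^-}$ over the labels gives $\exp\sum_y\phi(|C(y)|)$. Apply (2.1), with $P'$ the unlabeled Poisson process of intensity $c>0$:
$$\Pi_M^-(p,\lambda)\ge c-c\log c+\frac1ME'\sum_y\phi(|C(y)|).$$

Let $V$ be the volume of the Voronoi cell of a point added to a Poisson process of intensity $c$ in all of $\mathbb R^d$. If $\mathrm{dist}(y,Q^c)\ge2r$, then $C(y)$ contains the part of the full Voronoi cell of $y$ lying in $B(y,r)$. Mecke's formula and monotone convergence therefore give
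$$\Pi(p,\lambda)\ge c-c\log c+cE\phi(V).$$
Here $EV=\int e^{-c\kappa\|x\|^d}dx=1/c$. Also $V$ is not constant, since it exceeds any bound with positive probability. Hence, for every $q\in\Delta$,
$$E\phi(V)>\phi(1/c)\ge q\cdot\lambda/c-D(q\|p).$$
Take the $q$ that attains $\Pi_\infty(p,\lambda)$, and $c=e^{-D(q\|p)}$. ∎

**Lemma 8.** On a $d$-dimensional flat torus, let $A_\tau$ be the operator of averaging over balls of volume $\tau$. For $0<\tau\le T$ and every norm,
$$\|A_\tau-A_T\|_{L^2\to L^2}\le2\big(1-(\tau/T)^{1/d}\big).$$

*Proof.* Let $r\le r'$ be the two radii. At a nonzero frequency the two Fourier multipliers are $E\cos(rY)$ and $E\cos(r'Y)$, where $Y$ is a nonzero linear functional of a uniform point of the unit ball. By the Brunn–Minkowski inequality, $Y$ has an even density that is nonincreasing on $[0,\infty)$. So the density of $r'Y$ is at least $r/r'$ times that of $rY$. The $L^1$ distance between the two densities is therefore at most $2(1-r/r')$. ∎

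**Lemma 9.** For fixed $s$, let $\delta_d$ be the supremum of $\Pi(p,\lambda)-\Pi_\infty(p,\lambda)$ over all norms on $\mathbb R^d$, all $p\in\Delta$ and all $\lambda\in\mathbb R^s$. Then $\delta_d\to0$ as $d\to\infty$.

*Proof.* Take any sequence of norms in dimensions $d\to\infty$, and write $\Pi^{(d)}$ for the corresponding functions. By (2.3) we may assume $\lambda^+=0$ throughout. We first show that, for fixed $\lambda$ and fixed $p>0$ in $\Delta$,
$$\limsup_d\Pi^{(d)}(p,\lambda)\le\Pi_\infty(p,\lambda).\tag{2.16}$$

*Step 1: truncation.* Fix $1<T_0<T$. Choose $M=M_d$ so large that $\Pi_M^-\ge\Pi^{(d)}-1/d$ and a ball of volume $T$ fits in $Q$. Identify opposite faces of $Q$, and write $B_\tau(x)$ for the ball of volume $\tau$ about $x$ in this torus.

Put $g(x)=\lambda_i$ if the point of $\omega$ nearest to $x$ lies in $B_{T_0}(x)$ and has label $i$. Put $g(x)=0$ if $B_{T_0}(x)$ contains no point of $\omega$. Then $H=\int g\,dx\ge G^-$, so
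$$\Pi^{(d)}(p,\lambda)\le1+\frac1M\log E_pe^H+\frac1d.\tag{2.17}$$

Let $\tilde P$ be the law with density $e^H/E_pe^H$. Adding a point changes $H$ by at most $T_0|\lambda^-|$. By Lemma 1(i),
$$\tilde E\sum_{y\in\omega,\ \theta(y)=i}h(y,\omega\setminus y)=\tilde E\int h(y,\omega)\,\alpha_i(y,\omega)\,dy,\tag{2.18}$$
where
$$\alpha_i(y,\omega)=p_ie^{H(\omega\cup(y,i))-H(\omega)}\le p_iC_0,\qquad C_0=e^{T_0|\lambda^-|}.$$

Let $N(x)=(N_1,\dots,N_s)$ count the points of each label in $B_T(x)$. Put
$$\bar g(x)=\frac{\lambda\cdot N(x)}{|N(x)|}\Big(1-(1-T_0/T)^{|N(x)|}\Big),\qquad\bar H=\int\bar g\,dx,$$
with $\bar g=0$ when $N=0$. This is the mean that $g(x)$ would have if, given the counts, the points were independent and uniform in $B_T(x)$.

*Step 2: we show that $M^{-1}\tilde E(H-\bar H)\to0$.* Let $x$ be uniform on the torus and independent of $\omega\sim\tilde P$. Fix $k\ge1$ and labels $\mathbf i=(i_1,\dots,i_k)$. For $I\subset[0,T]^k$, let $J_{\mathbf i}(I)$ be the expected number of ways to list all the points in $B_T(x)$ as $y_1,\dots,y_k$, with labels $\mathbf i$ and with $(\kappa\|y_j-x\|^d)_{j\le k}\in I$. This is a measure of mass at most $k!$.

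Take $I=\prod_j[0,\tau_j]$ with all $\tau_j>0$, and apply (2.18) to the point $y_l$. This gives
$$J_{\mathbf i}(I)=\tau_l\,\tilde E\,\frac1M\int\chi(x,\omega)\,\big(A_{\tau_l}\alpha_{i_l}(\cdot,\omega)\big)(x)\,dx.$$
Here $\chi\le(k-1)!$ counts the lists of all the points in $B_T(x)$ that meet the other $k-1$ requirements. It does not depend on $\tau_l$.

By Lemma 8 and the Cauchy–Schwarz inequality, replacing $A_{\tau_l}$ by $A_T$ changes the right side by at most
$$2T(k-1)!\,C_0\big(1-(\tau_l/T)^{1/d}\big),$$
which tends to zero. After the replacement, the right side is $\tau_l/T$ times the $J_{\mathbf i}$-measure of the box with $\tau_l$ changed to $T$. Doing this for $l=1,\dots,k$ in turn yields
$$J_{\mathbf i}\Big(\prod_j[0,\tau_j]\Big)-J_{\mathbf i}\big([0,T]^k\big)\prod_j\frac{\tau_j}T\to0.$$
So every weak limit point of $J_{\mathbf i}$ is a multiple of Lebesgue measure.

For given $\mathbf i$, the difference $g-\bar g$ is a bounded, a.e. continuous function on $[0,T]^k$. It does not depend on $d$, and its Lebesgue integral is zero. Hence
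$$\tilde E\big[g(x)-\bar g(x);\ |N(x)|=k\big]=\frac1{k!}\sum_{\mathbf i}\int(g-\bar g)\,dJ_{\mathbf i}\to0.$$
By (2.18), $\tilde E|N(x)|\le C_0T$, so large values of $k$ contribute uniformly little. This proves Step 2. Two applications of (2.1) now give
$$\log E_pe^H=\tilde EH-D(\tilde P\|P)\le\log E_pe^{\bar H}+o(M).\tag{2.19}$$

*Step 3: removing the geometry.* Fix $d$ and $\eta>0$, and take a regular grid $x_1,\dots,x_m$ on the torus. If the grid is fine enough, each point of the torus lies in at most $(1+\eta)mT/M$ of the balls $B_T(x_j)$. The variable $\bar H$ is the average of $(M/m)\sum_j\bar g(x_j+h)$ over all shifts $h$.

Use Jensen's inequality and translation invariance. Then apply Lemma 2 to the restrictions of $\omega$ to the atoms of the partition generated by the balls, and let $\eta\to0$. The result is
$$\frac1M\log E_pe^{\bar H}\le\frac1T\log E_pe^{T\bar g(0)}.\tag{2.20}$$
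The right side involves only independent Poisson variables $N_i$ with means $Tp_i$. It depends on neither $d$ nor the norm.

Write $N/T=cq$ with $c\ge0$ and $q\in\Delta$. Since $\lambda\le0$, we have $\bar g\le(1-e^{-cT_0})\,q\cdot\lambda$, and this is a bounded continuous function of $N/T$. Combine (2.17), (2.19) and (2.20), and let $T\to\infty$ through the integers. The theorems of Cramér and Varadhan give
$$\limsup_d\Pi^{(d)}(p,\lambda)\le\sup_{c,q}\Big\{(1-e^{-cT_0})\,q\cdot\lambda+c\big(1-\log c-D(q\|p)\big)\Big\}.$$

The second term in braces is at most $e^{-D(q\|p)}$. So for $c\ge T_0^{-1/2}$ the expression is at most $\Pi_\infty(p,\lambda)+|\lambda^-|e^{-\sqrt{T_0}}$. For $c<T_0^{-1/2}$ it is at most $c(1-\log c)$, while $\Pi_\infty(p,\lambda)\ge0$. Letting $T_0\to\infty$ proves (2.16). By (2.3), (2.16) holds with any $a>0$ in place of $p$.

*Step 4: uniformity.* Allow $\lambda\in[-\infty,0]^s$, with $0\cdot(-\infty)=0$. The function $q\cdot\lambda+e^{-D(q\|a)}$ is upper semicontinuous in $(q,a,\lambda)$, and continuous in $(a,\lambda)$ for fixed $q$. So its maximum $\Pi_\infty$ over the compact set $\Delta$ is continuous.

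By compactness it suffices to consider sequences $(p_d,\lambda_d)\to(p,\lambda)$ in $\Delta\times[-\infty,0]^s$. For $\eta>0$, let $\lambda^\eta$ have coordinates $\max(\lambda_i,-1/\eta)$. Monotonicity, the Lipschitz property and (2.16) give
$$\limsup_d\Pi^{(d)}(p_d,\lambda_d)\le\Pi_\infty(p+\eta\mathbf 1,\lambda^\eta).$$
As $\eta\to0$, the right side tends to $\Pi_\infty(p,\lambda)=\lim_d\Pi_\infty(p_d,\lambda_d)$. Thus $\limsup\delta_d\le0$. Taking $\lambda=0$ shows that $\delta_d\ge0$. ∎

## 3. THE MAIN RESULTS

Define
$$\Phi(t)=E\,\Pi\big(p(X),t\ell(X)\big),\qquad\rho(u)=\inf_{t\in\mathbb R}\{\Phi(t)-tu\}.\tag{3.1}$$
By (2.4), $\Phi(0)=1$ and $\Phi(t)\ge1+tR$. So the infimum may be restricted to $t\ge0$ when $u>R$, and to $t\le0$ when $u<R$. Lemma 5(i), applied to $w=\ell$ and $w=-\ell$, shows that whenever $F$ has a density,
$$\limsup_nP_n(u)^{1/n}\le\max(\rho(u),0).\tag{3.2}$$

**Theorem 3.1.** Suppose that $X$ has a density. Then, for every $d$, every $s$ and every norm, (1.4) holds for all $u\in[0,1]$ with $u\ne R$. Consequently, for each $\epsilon>0$ there is a constant $c$, depending on $\epsilon$, the norm and the law of $(\theta,X)$, such that for all $n$
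$$P(|L_n-R|\ge\epsilon)\le c\,e^{-n\epsilon^2}.\tag{3.3}$$

*Proof.* For $r\in[0,1]$ let
$$\gamma(t,r)=\tfrac12\Big(1+t+\sqrt{(1-t)^2+4tr}\Big).$$
This is the larger root of $z^2-(1+t)z+(1-r)t$, and it is at least $\max(0,t)$.

Fix $x$, put $r=p(x)\cdot\ell(x)$, and take $z>\gamma(t,r)$. Since $l\mapsto1/(z-tl)$ is convex on $[0,1]$,
$$\sum_i\frac{p_i(x)}{z-t\ell_i(x)}\le\frac r{z-t}+\frac{1-r}z<1.$$
Lemma 4 gives $\Pi(p(x),t\ell(x))\le\gamma(t,r)$. As $\gamma$ is concave in $r$, (1.2) yields
$$\Phi(t)\le\gamma(t,R).\tag{3.4}$$

Let $\beta(u)$ be the right side of (1.4). The number $\gamma(t,R)$ is the largest eigenvalue of
$$\begin{pmatrix}t+R&\sqrt{R(1-R)}\\ \sqrt{R(1-R)}&1-R\end{pmatrix}.$$
Evaluating the quadratic form at $(\sqrt u,\sqrt{1-u})$ gives
$$\gamma(t,R)=\max_{0\le u\le1}\{tu+\beta(u)\}.$$
The function $\beta$ is continuous and concave on $[0,1]$, so $\inf_t\{\gamma(t,R)-tu\}=\beta(u)$. By (3.4), $\rho(u)\le\beta(u)$, and (3.2) proves (1.4).

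Finally, write $u=\sin^2\varphi$ and $R=\sin^2\varphi_0$ with $\varphi,\varphi_0\in[0,\pi/2]$. Then $\beta(u)=\cos^2(\varphi-\varphi_0)$ and $u-R=\sin(\varphi-\varphi_0)\sin(\varphi+\varphi_0)$. Hence
$$\beta(u)\le1-(u-R)^2<e^{-(u-R)^2}.$$
Apply this to those of the values $u=R\pm\epsilon$ that lie in $[0,1]$ to get (3.3). ∎

**Theorem 3.2.** Suppose that $X$ has a density and that $p_i(X)>0$ a.s. for every $i$. Then for $R^*<u<R^{**}$, $u\ne R$,
$$\lim_{n\to\infty}P_n(u)^{1/n}=\rho(u)\in(0,1).\tag{3.5}$$
In particular, for $0<\epsilon<\min(R-R^*,R^{**}-R)$,
$$\lim_{n\to\infty}\frac1n\log P(|L_n-R|\ge\epsilon)=\log\max\{\rho(R-\epsilon),\rho(R+\epsilon)\}.$$
The function $\rho$ is concave, and it depends only on the normed space and on the law of $p(X)$. For $d=1$ it is given by (3.1) and the eigenvalue equation of Lemma 6.

*Proof.* For $u>R$, apply Lemma 5(ii) to $w=\ell$, for which $Ew^+=R^{**}$. For $u<R$, apply it to $w=-\ell$ at level $-u$, for which $Ew^+=-R^*$. This gives the limit and its positivity. The proof of Theorem 3.1 gives $\rho(u)\le\beta(u)<1$. The remaining assertions follow from (3.5) and (3.1). ∎

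One way for $L_n$ to be near $u$ is for the sample to look like an iid sample from another law $\nu$. Let $\nu_0$ be the true law of $(\theta,X)$, and let $q(x)$ be the vector of posterior probabilities under $\nu$. The exponent that Sanov's theorem suggests is
$$S(u)=\inf\Big\{D(\nu\|\nu_0):\ \int q(x)\cdot\ell(x)\,F(dx)=u\Big\},$$
where $\nu$ ranges over the laws whose $X$-marginal is equivalent to $F$. It does not involve the norm.

**Theorem 3.3.** Under the assumptions of Theorem 3.2, for $R^*<u<R^{**}$, $u\ne R$,
$$e^{-S(u)}<\lim_{n\to\infty}P_n(u)^{1/n}\le e^{-S(u)}+\delta_d.\tag{3.6}$$
Here $\delta_d$ depends only on $d$ and $s$, and $\delta_d\to0$ as $d\to\infty$ for fixed $s$.

*Proof.* If $\nu$ has $X$-marginal $F'$, then
$$D(\nu\|\nu_0)=D(F'\|F)+\int D(q(x)\|p(x))\,F'(dx).$$
Minimizing over $F'$ by (2.1), we get
$$e^{-S(u)}=\sup\big\{Ee^{-D(q(X)\|p(X))}:\ E\,q(X)\cdot\ell(X)=u\big\},\tag{3.7}$$
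the supremum being over measurable $q:\mathbb R^d\to\Delta$.

Take two such functions $q_1,q_2$ and $0<\eta<1$. Since $F$ has no atoms, Lyapunov's convexity theorem provides a set that carries the fraction $\eta$ of each of the four corresponding integrals in (3.7). Using $q_1$ on this set and $q_2$ off it shows that $e^{-S}$ is concave on $[R^*,R^{**}]$.

Choosing $q(x)$ nearly optimally from a countable dense subset of $\Delta$, we also obtain
$$\sup_u\{e^{-S(u)}+tu\}=\Phi_\infty(t):=E\,\Pi_\infty\big(p(X),t\ell(X)\big),$$
where $u$ ranges over $[R^*,R^{**}]$. A concave function has a supporting line at each interior point. Hence, for $R^*<u<R^{**}$,
$$e^{-S(u)}=\inf_t\{\Phi_\infty(t)-tu\}.$$
By Lemma 9, $\Phi\le\Phi_\infty+\delta_d$. With Theorem 3.2, this proves the upper bound in (3.6).

By (2.4), $\Phi(t)\ge\max(tR^*,tR^{**})$. So the continuous function $\Phi(t)-tu$ attains its infimum at some $t$, and $t\ne0$ because $\rho(u)<1$. Since $R^*<R^{**}$, the coordinates of $\ell(X)$ are not all equal with positive probability. Lemma 7 gives $\Phi(t)>\Phi_\infty(t)$, and the strict lower bound follows. ∎

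The last theorem shows that a density cannot be replaced by the absence of atoms in Theorem 3.1.

**Theorem 3.4.** Suppose that there are $m\ge2$ unit vectors in $\mathbb R^d$ with mutual distances greater than one. Then there is a two-class distribution, with nonatomic $F$ and $p\equiv(3/4,1/4)$, such that
$$P\big(L_n-R\ge\tfrac1{16}\big)\ge\tfrac15e^{-3n/m}$$
for infinitely many $n$. For the $\ell_\infty$-norm one may take $m=2^d$.

*Proof.* Call the vectors $v_1,\dots,v_m$; for the $\ell_\infty$-norm take $\{-1,1\}^d$. Put $v_0=0$. Let $X=\sum_{j\ge1}\delta^jv_{I_j}$, where the digits $I_j$ are independent and uniform on $\{0,\dots,m\}$. Let $\theta$ be independent of $X$, with $P(\theta=2)=1/4$. Then
$$R=\tfrac38,\qquad L_n=\tfrac14+\tfrac12F\{x:\theta_n'(x)=2\}.$$

Suppose that two digit sequences first differ at place $j$, with digits $i$ and $i'$. Then $\delta^{-j}$ times the distance between the two points is within $2\delta/(1-\delta)$ of $\|v_i-v_{i'}\|$. For small $\delta$ the coding is therefore injective, and $F$ has no atoms.

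Take $n=(m+1)^k$. The first $k$ digits define $n$ pieces of mass $1/n$. They form $h=n/(m+1)$ families, according to the first $k-1$ digits. Call a piece central if its last digit is $0$. If $\delta$ is small enough, independently of $k$, every point of the support is closer to all points of its own piece than to any point of another piece. A point of a noncentral piece is also closer to all points of the central piece of its family than to any point of a third piece.

Let $\Omega$ be the event that each central piece contains exactly one sample point, and that this point has label 2. Since $h/n\le1/2$,
$$P(\Omega)=\frac{n!}{(n-h)!}\,(4n)^{-h}\Big(1-\frac hn\Big)^{n-h}\ge4^{-h}\Big(1-\frac hn\Big)^n\ge16^{-h}\ge e^{-3n/m}.$$

Given $\Omega$, the other $n-h$ samples are iid on the $n-h$ noncentral pieces. For large $k$, each of these pieces is empty with probability at least $1/3$. A point in a central or empty piece receives label 2, and a point in any other piece receives it with probability $1/4$. So label 2 is assigned with conditional probability at least $1/2$, and $E(L_n\mid\Omega)\ge1/2$. Markov's inequality for the nonnegative variable $3/4-L_n$ gives $P(L_n\ge7/16\mid\Omega)\ge1/5$. ∎

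**Remark 1.** The order $\epsilon^2$ in (3.3) is correct in every dimension. Take any density, $p\equiv(3/4,1/4)$ and $0<\epsilon<3/8$. The choice $q\equiv(3/4-2\epsilon,1/4+2\epsilon)$ gives
$$S(R+\epsilon)\le\sum_i(q_i-p_i)^2/p_i<22\epsilon^2.$$
By Theorem 3.3, (1.3) fails with $b=22\epsilon^2$.

**Remark 2.** For $R<u<R^{**}$, (2.4) gives
$$\rho(u)\ge\frac{R^{**}-u}{R^{**}-R}.\tag{3.8}$$
If $p\equiv(1-\eta,\eta)$ and $\eta\to0$, both this lower bound and the right side of (1.4) tend to $1-u$. So (1.4) becomes exact in the limit of small label noise, for every dimension and norm.

**Remark 3.** The positivity assumption cannot be dropped from Theorem 3.2. Let $X$ be uniform on $[0,1]$, and let $\theta$ indicate on which side of $1/2$ it falls. For $0<u<1/4$, the event $L_n\ge u$ forces one of the two intervals of length $2u$ adjacent to $1/2$ to be empty. Hence $P_n(u)\le2(1-2u)^n$, whereas $\rho(u)\ge1-u$ by (3.8). For distributions with a density that fail the positivity assumption, we have proved the upper bounds (1.4), (3.2) and (3.3), but have not determined the exact exponent.
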